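# An Elementary Proof of the Guarantee for Low-rank Matrix Recovery from Noisy, Quantized and Erroneous Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao, Wang, Wang and Chow bounded the error of the constrained maximum likelihood estimate of a low-rank matrix from quantized and sparsely corrupted measurements. Their proof relies on a nearly sharp bound on the spectral norm of a random matrix, which rests on a count of closed walks and on Talagrand's inequality. This paper gives a short, self-contained proof that needs no sharp spectral bound. Half of the directions that carry the low-rank error are fixed before the data are drawn, and the saving on those directions pays for a crude estimate on the others. The probabilistic part reduces to the moments of a chi-square variable and Markov's inequality. The full theorem follows, with slightly smaller constants and an explicit failure probability.**

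***Index Terms*—low-rank matrix, quantization, sparse corruption, maximum likelihood, moment comparison.**

## I. Introduction

Synchrophasor measurements in power systems form matrices of low rank. A sensor can add noise to its readings and quantize them to save bandwidth and protect privacy, and some readings may already be wrong. Gao, Wang, Wang and Chow [8] showed that an operator who collects all the measurements can still estimate the data accurately. Their main theorem [8, Theorem 1] bounds the error of a maximum likelihood estimate with explicit constants and exponentially small failure probability. It builds on the analyses of uncorrupted data by Bhaskar and Javanmard [5] and Bhaskar [4].

The difficult step in [8] is imported from Chatterjee [6, Theorem 3.4]. Let $Z$ be an $m\times n$ matrix, $m\ge n$, with independent centered entries in $[-1,1]$. Then, for positive constants $C_1$ and $C_2$,

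$$P(\|Z\|_2\ge 2.01\sqrt m)\le C_1e^{-C_2m}. \tag{1}$$

The constants in the recovery theorem come from the number $2.01$. This is within half a percent of the true limit $2$ for square matrices of random signs [9], and the textbook net argument does not reach it. Ref. [6] proves (1) with Vu's count of closed walks [15] and Talagrand's concentration inequality [14]. Ref. [2] reaches the constant $2$ through a comparison of trace moments, Slepian's lemma and Gaussian concentration. Ref. [1] recently gave a shorter route for Gaussian matrices, using creation and annihilation operators on Hermite polynomials.

This paper proves the recovery theorem without (1) or any substitute that locates the spectral edge. The key observation is that the rows of the low-rank error lie in the span of $r$ deterministic vectors and at most $r$ random ones. Once the two groups are treated separately, an elementary and non-sharp norm estimate is enough.

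The individual tools have precedents. The likelihood expansion and the handling of the sparse term follow [4], [5], [8]. Splitting an error along the true row space is standard [12], [13], and [11] separately bounds the noise blocks that meet the true subspace in quantum state tomography. Bounding a maximum by a high moment over random directions appears in Barvinok [3]. Dartois and McKenna [7] developed that idea for random tensors, and our norm estimate is a matrix instance of it. The comparison with Gaussian moments combines Hoeffding's convexity argument [10] with the classical proof of Khintchine's inequality. The contribution here is that these tools together give the theorem of [8] with no loss in any constant. We have not found this proof in the literature.

Section II sets up the model. Section III states the theorem and compares the proofs, and Section IV concludes. The Appendix contains the complete proof, which invokes no result from the references.

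## II. Problem Formulation

We use the model of [8]. For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the Frobenius norm, the spectral norm and the largest absolute entry, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$. For a vector, $\|\cdot\|$ is the Euclidean norm. We write $[K]=\{1,\dots,K\}$.

Fix integers $m\ge n\ge r\ge1$ and $s\ge0$, and a number $\alpha>0$. Call a pair $(L,C)$ of real $m\times n$ matrices *feasible* if

$$\mathrm{rank}(L)\le r,\qquad |\{(i,j):C_{ij}\ne0\}|\le s,\qquad \|L\|_\infty\le\alpha,\qquad \|C\|_\infty\le\alpha. \tag{2}$$

The data $L^*$ and the corruptions $C^*$ form a fixed feasible pair, and $M^*=L^*+C^*$. The noise variables $N_{ij}$ are independent with known distribution function $\Phi$. Given boundaries $\omega_0<\dots<\omega_K$, one observes $Y_{ij}=l$ when $\omega_{l-1}<M^*_{ij}+N_{ij}\le\omega_l$. The bins cover all possible values, typically with $\omega_0=-\infty$ and $\omega_K=\infty$. Thus the $Y_{ij}$ are independent, and

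$$P(Y_{ij}=l)=f_l(M^*_{ij}),\qquad f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x),\qquad \sum_{l=1}^Kf_l\equiv1. \tag{3}$$

The question is the following.

(P1) How accurately can $M^*$ and $L^*$ be estimated from $Y$?

## III. Quantized Matrix Recovery with Sparse Corruptions

The estimate of [8] is a feasible pair $(\hat L,\hat C)$ that minimizes $F_Y(L+C)$, where

$$F_Y(X)=-\sum_{i=1}^m\sum_{j=1}^n\log f_{Y_{ij}}(X_{ij}). \tag{4}$$

### *A. Theoretical recovery guarantee*

The error is expressed through the two constants

$$\gamma_\alpha=\min_{l\in[K]}\inf_{|x|\le2\alpha}\left\{\frac{\dot f_l^2(x)}{f_l^2(x)}-\frac{\ddot f_l(x)}{f_l(x)}\right\},\qquad L_\alpha=\max_{l\in[K]}\sup_{|x|\le2\alpha}\frac{|\dot f_l(x)|}{f_l(x)}. \tag{5}$$

As in [8], these definitions presuppose that each $f_l$ is positive and twice differentiable on $[-2\alpha,2\alpha]$. Strict log-concavity then gives $0<L_\alpha<\infty$ and $\gamma_\alpha\ge0$. If $\gamma_\alpha=0$, we read $U_\alpha$ below as $+\infty$.

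**Theorem 1.** *Let every $f_l$ be strictly log-concave. With probability at least $1-e^{-m/14}$, every feasible pair $(\hat L,\hat C)$ with $F_Y(\hat L+\hat C)\le F_Y(M^*)$, and in particular every global minimizer, satisfies*

$$\frac{\|(\hat L+\hat C)-(L^*+C^*)\|_F}{\sqrt{mn}}\le\min\left(2\alpha\Big(1+\sqrt{\frac{s}{mn}}\Big),\ U_\alpha\right) \tag{6}$$

*and*

$$\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}\le\min\left(2\alpha,\ U_\alpha+2\alpha\sqrt{\frac{s}{mn}}\right), \tag{7}$$

*where*

$$U_\alpha=\max\left(\frac{8L_\alpha\sqrt{2r}}{\gamma_\alpha\sqrt n},\ \sqrt{\frac{16\alpha L_\alpha\sqrt{2rms}+8\alpha sL_\alpha}{\gamma_\alpha mn}}\right). \tag{8}$$

Theorem 1 implies both assertions of [8, Theorem 1] under the same hypotheses. That statement has $8.04$ and $16.08$ in place of the first two coefficients $8$ and $16$ in (8). It has $2\alpha(1+2\sqrt{s/(mn)})$ in place of the first entry $2\alpha$ in (7). Its failure probability is $C_1e^{-C_2m}$ with unspecified constants, and here $C_1=1$ and $C_2=1/14$.

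For fixed $\alpha$, noise distribution and quantizer, both errors are $O(\sqrt{r/n})$ whenever $s=O(rm)$.

### *B. Comparison with the existing proof*

Both proofs must bound $\langle Z,A\rangle$, where $Z=-\nabla F_Y(M^*)/L_\alpha$ and $A=\hat L-L^*$. Ref. [8] uses only the fact that $A$ has rank at most $2r$, which gives

$$\langle Z,A\rangle^2\le 2r\|Z\|_2^2\,\|A\|_F^2.$$

Its constants then require $2r\|Z\|_2^2\le 8.0802\,rm$, which is the nearly sharp estimate (1).

We use instead

$$\langle Z,A\rangle^2\le\Big(\sum_{k=1}^r\|Zv_k\|^2+r\|Z\|_2^2\Big)\|A\|_F^2,$$

where $v_1,\dots,v_r$ are orthonormal and depend only on $L^*$. Measure a nonnegative random variable $X$ by $(\mathbb E X^m)^{1/m}$. Each $\|Zv_k\|^2$ then has size at most $2m$, by comparison with a chi-square variable. Averaging that same estimate over a random direction shows that $\|Z\|_2^2$ has size at most $2em$.

The second estimate is too weak for the argument of [8], where it would turn $8.04$ into about $9.33$. Here it is applied to only half of the directions. The total is $2(1+e)rm<7.44\,rm$, and the gap between $7.44$ and $8$ gives the exponential probability directly from Markov's inequality.

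## IV. Conclusion and Discussions

The main guarantee of [8] follows from a Taylor expansion, the Cauchy–Schwarz inequality and one moment estimate. No trace expansion, net, Gaussian process theory or concentration theorem is needed. The proof uses only the independence of the observations, the boundedness and zero mean of the scores, and the curvature of the log-likelihood. The lower bounds of [8], its algorithm, and its extensions to repeated or missing measurements are separate results and are not treated here.

## Appendix

### *A. Proof of Theorem 1*

All of the probabilistic work is in the following lemma, which is proved in Appendix-B.

**Lemma 1.** *Let $Z$ be an $m\times n$ matrix, $m\ge n$, with independent mean-zero entries in $[-1,1]$. Let $v_1,\dots,v_r\in\mathbb R^n$ be fixed unit vectors. With probability at least $1-e^{-m/14}$,*

$$T:=\sum_{k=1}^r\|Zv_k\|^2+r\|Z\|_2^2\le8rm. \tag{9}$$

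*Proof of Theorem 1:* Define

$$Z_{ij}=\frac{\dot f_{Y_{ij}}(M^*_{ij})}{L_\alpha\, f_{Y_{ij}}(M^*_{ij})}.$$

These entries are independent and lie in $[-1,1]$ by (5). By (3), $\mathbb EZ_{ij}=L_\alpha^{-1}\sum_l\dot f_l(M^*_{ij})=0$. Fix orthonormal vectors $v_1,\dots,v_r$ whose span contains the rows of $L^*$. By Lemma 1, it suffices to derive (6) and (7) from (9).

Let $(\hat L,\hat C)$ be as in the theorem. Put $A=\hat L-L^*$, $B=\hat C-C^*$ and $\delta=\|A+B\|_F$. Feasibility and the triangle inequality give

$$\|A\|_F\le2\alpha\sqrt{mn},\qquad \big|\delta-\|A\|_F\big|\le\|B\|_F\le2\alpha\sqrt s,\qquad \langle Z,B\rangle\le\sum_{i,j}|B_{ij}|\le2\alpha s. \tag{10}$$

By (10), both (6) and (7) follow once we show $\delta\le\sqrt{mn}\,U_\alpha$. We may assume $\gamma_\alpha>0$.

Add at most $r$ vectors to $v_1,\dots,v_r$ to obtain an orthonormal family $v_1,\dots,v_d$ whose span also contains the rows of $\hat L$. Then $A=\sum_{k=1}^dAv_kv_k^T$. Each added vector satisfies $\|Zv_k\|\le\|Z\|_2$, so the Cauchy–Schwarz inequality gives

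$$\langle Z,A\rangle=\sum_{k=1}^d\langle Zv_k,Av_k\rangle\le\sqrt T\,\|A\|_F\le2\sqrt{2rm}\,(\delta+2\alpha\sqrt s). \tag{11}$$

The entries of $M^*$ and $\hat L+\hat C$ lie in $[-2\alpha,2\alpha]$, where $(-\log f_l)''\ge\gamma_\alpha$. Taylor's theorem, applied to each term of (4), gives

$$0\ge F_Y(\hat L+\hat C)-F_Y(M^*)\ge-L_\alpha\langle Z,A+B\rangle+\frac{\gamma_\alpha}2\delta^2. \tag{12}$$

Inserting (10) and (11) into (12) yields $\delta^2\le a\delta+b$, where

$$a=\frac{4L_\alpha\sqrt{2rm}}{\gamma_\alpha},\qquad b=\frac{8\alpha L_\alpha\sqrt{2rms}+4\alpha sL_\alpha}{\gamma_\alpha}.$$

Hence $\delta^2\le2a\delta$ or $\delta^2\le2b$. In either case, $\delta\le\max(2a,\sqrt{2b})=\sqrt{mn}\,U_\alpha$. ∎

### *B. Proof of Lemma 1*

*Proof:* For a standard Gaussian vector $g\in\mathbb R^p$, the chi-square moment formula reads

$$\mu_p:=\mathbb E\|g\|^{2m}=p(p+2)\cdots(p+2m-2).$$

We need the two bounds

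$$\mu_n\le\mu_m\le(2m)^m,\qquad \mu_1\ge(2m/e)^m. \tag{13}$$

The first follows from $n\le m$ and the arithmetic–geometric mean inequality, since the $m$ factors of $\mu_m$ have mean $2m-1$. The second follows from concavity of the logarithm:

$$\log\mu_1=\sum_{j=1}^m\log(2j-1)\ge\sum_{j=1}^m\int_{j-1}^j\log(2t)\,dt=m\log(2m/e).$$

*Step 1: A fixed direction.* We claim that every fixed $v\in\mathbb R^n$ satisfies

$$\mathbb E\|Zv\|^{2m}\le\mu_m\|v\|^{2m}. \tag{14}$$

A convex function $\varphi$ on $[-1,1]$ lies below its chord, so $\mathbb E\varphi(Z_{ij})\le\frac12(\varphi(1)+\varphi(-1))$. The function $\|Zv\|^{2m}$ is convex in each entry of $Z$. Replacing the entries one at a time by independent uniform signs therefore does not decrease its expectation.

The distribution of the sign matrix is unchanged when columns are negated, so we may now assume that $v$ has nonnegative coordinates. Then $\|Zv\|^{2m}$ is a polynomial in the entries with nonnegative coefficients. A sign and a standard Gaussian both have zero odd moments, and their even moments are $1$ and at least $1$, respectively. Replacing the signs by independent standard Gaussians therefore does not decrease the expectation either. After this replacement, $Zv$ is distributed as $\|v\|$ times a standard Gaussian vector in $\mathbb R^m$. This proves (14).

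*Step 2: The worst direction.* Let $u$ be a unit top right singular vector of $Z$. Then $\|Zh\|\ge\|Z\|_2\,|\langle u,h\rangle|$ for every $h\in\mathbb R^n$. Take $h$ to be standard Gaussian and independent of $Z$. Given $Z$, the variable $\langle u,h\rangle$ is standard Gaussian. Conditioning on $Z$ for the first inequality below, and applying (14) conditionally on $h$ for the second, we obtain

$$\mu_1\,\mathbb E\|Z\|_2^{2m}\le\mathbb E\|Zh\|^{2m}\le\mu_m\mu_n. \tag{15}$$

*Step 3: The tail bound.* By (13)–(15),

$$\mathbb E\|Zv_k\|^{2m}\le(2m)^m\quad(k\in[r]),\qquad \mathbb E\|Z\|_2^{2m}\le(2em)^m.$$

Minkowski's inequality gives $(\mathbb ET^m)^{1/m}\le2(1+e)rm$. Markov's inequality then gives

$$P(T>8rm)\le\Big(\frac{1+e}4\Big)^m\le e^{-m/14},$$

because $(1+e)/4<0.93<e^{-1/14}$. ∎
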